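# SHARP DIMENSION-FREE ORDERS FOR TRAJECTORY APPROXIMATION BY MFPI-NET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MFPI-Net is an unrolled solver for absolute value equations (AVEs). Its depth has been analyzed through a continuous-time system, which $K$ layers can follow to a fixed time with error $O(1/K)$. We determine how far this rate can be improved, in root-mean-square error and uniformly in the dimension, for bounded data and bounded $\|A^{-1}\|_2$. With eight times as many channels as the system and row-wise modules of size polynomial in $K$, the same architecture attains $O(K^{-7/2})$ when the system's modules are affine, and $O(K^{-5/2})$ for arbitrary fixed PReLU modules. Both exponents are optimal. For identity modules, we construct well-conditioned AVEs on which every deterministic algorithm making $N$ matrix–vector products has worst-case error $\Omega(N^{-7/2})$. For a nonlinear PReLU and its inverse, with a nonzero initial state, the bound is $\Omega(N^{-5/2})$. For randomized algorithms the optimal exponents are $4$ and $3$. All four rates are tight up to constant factors.

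## 1 INTRODUCTION

The absolute value equation $Ax-|x|=b$ encodes linear complementarity problems and has exactly one solution when $\|A^{-1}\|_2<1$ (Mangasarian & Meyer, 2006). Anonymous (2026), henceforth *the source paper*, unrolls the modified fixed-point iteration (MFPI) of Yu et al. (2022) into a network called MFPI-Net. Each layer multiplies by $A^{-1}$ and otherwise treats the $n$ rows separately.

The source paper studies depth by viewing layers as Euler steps for a differential equation. Its Theorem D.3 bounds the trajectory error at a fixed time by $O(1/K)$, and this is the only depth-dependent term in its Theorem 4. The best possible rate is not apparent. High-order integrators rely on smoothness, whereas every row may cross a kink at its own time. When $n\gg K$, each step can contain many kinks.

For general Lipschitz equations accessed through function values, the optimal order is $1$, or $3/2$ with randomization (Kacewicz, 1987; 2006). By integrating through kinks, Griewank et al. (2017) reach order $2$, and order $3$ by extrapolation along trajectories with finitely many kinks. Appendix A reviews this work.

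Here we find the optimal dimension-free orders for the MFPI dynamics. Our contributions are as follows:

- We give explicit MFPI-Net parameters of order $7/2$ for affine modules and $5/2$ for general PReLU modules. The width is constant, the row-wise modules have polynomial size, and no assumption on kink crossings is needed.
- We prove matching lower bounds for one family of exactly inverse modules. They hold for every deterministic algorithm that accesses $A$ through matrix–vector products, and hence for every choice of network weights.
- We show that randomization gains exactly one half order on this family.

## 2 MFPI-NET FOR TRAJECTORY APPROXIMATION

### 2.1 The MFPI dynamics and the computational model

For a matrix $V$ with $n$ rows, let $\|V\|=\|V\|_F/\sqrt n$. For $Z=(X,Y)$, let $\|Z\|=\|X\|+\|Y\|$. We write $\|\cdot\|_2$ for Euclidean and spectral norms, and $|\cdot|$ for the entrywise absolute value.

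**Dynamics.** Let $\mathrm{PReLU}_\lambda(x)=\max(x,0)+\lambda\min(x,0)$. Fix $T,\nu>0$, a number of channels $p$, and PReLU multilayer perceptrons (MLPs) $f_Q,f_{Q^{-1}}:\mathbb R^p\to\mathbb R^p$ acting on rows. Let $s$ be either $|\cdot|$ or a fixed sigmoid surrogate

$$s(x)=x\sum_l\theta_{l,1}\big[\sigma(\theta_{l,2}x+\theta_{l,3})+\sigma(\theta_{l,2}x-\theta_{l,3})-1\big],\qquad \sigma(x)=\frac1{1+e^{-x}}.$$

In both cases $s$ is even, $s(0)=0$, and $s'$ has bounded variation. Moreover, $s(x)-s_\infty|x|$ decays exponentially for some constant $s_\infty$. We call $s$ *normalized* if $s_\infty=1$.

With $f=f_Q$, $g=f_{Q^{-1}}\circ s$ and $B=b\mathbf 1_{1\times p}$, Eq. (17) of the source paper reads

$$\dot X=-X+A^{-1}(f(Y)+B),\qquad \dot Y=-Y+g(X),\qquad X,Y\in\mathbb R^{n\times p}.\tag{1}$$

An instance of any dimension is *admissible* if $\|A^{-1}\|_2\le\nu$, $\|b\|\le1$ and $\|Z(0)\|\le1$. The source paper's $O(1/K)$ bound is uniform over this class. Throughout,

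$$\alpha=7/2\ \text{ if $f$ is affine},\qquad \alpha=5/2\ \text{ otherwise},\qquad r=\alpha-1/2.$$

Positive constants $c,C$, and thresholds implied by "large", depend only on $T,\nu,p$ and the modules in (1).

**Networks.** An MFPI-Net of width $d$ has its own PReLU MLPs $F,G:\mathbb R^d\to\mathbb R^d$, shared by all layers. Each layer has a sigmoid surrogate $\hat s$ and matrices $U_1,U_2\in\mathbb R^{d\times d}$. It computes

$$\widehat X=X+\big(A^{-1}(F(Y)+b\mathbf 1_{1\times d})-X\big)U_1,\qquad \widehat Y=Y+\big(G(\hat s(\widehat X))-Y\big)U_2,\tag{2}$$

followed by PReLU activations. We place $Z(0)$ in the first $p$ channels and zeros in the others. After $K$ layers, the first $p$ channels form the output $Z^{\rm out}$.

**Product algorithms.** An *$N$-product algorithm* knows everything except $A$. It makes at most $N$ adaptively chosen products of vectors with $A$, $A^{-1}$ or their transposes. All other computation is free. Its *error* is the supremum of $(\mathbb E\|Z^{\rm out}-Z(T)\|^2)^{1/2}$ over admissible instances. An MFPI-Net is a deterministic $Kd$-product algorithm.

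### 2.2 Design of the network

We take $J=\lfloor K/3\rfloor$ steps of length $h=T/J\le1$. Put $t_k=kh$ and $\tau_j=jh/7$ for $j=1,\dots,7$. "Cubic" means of degree at most three.

**Interpolation without signs.** Since $\hat s$ is even, the $Y$-update in (2) cannot see the signs of $\widehat X$. Seven unsigned samples are nevertheless enough to recover the absolute value of a cubic.

**Lemma 1 (Unsigned interpolation).** *For every $t\in[0,h]$ there is a PReLU MLP $E_t:\mathbb R^7\to\mathbb R$, with size and Lipschitz constant bounded by absolute constants, such that every real cubic $q$ satisfies*

$$E_t(|q(\tau_1)|,\dots,|q(\tau_7)|)=|q(t)|.$$

**Integration through kinks.** At step $k$ we hold $Z^k=(X^k,Y^k)$ and guesses $u=(u_1,\dots,u_7)$ for the matrices $|X(t_k+\tau_j)|$. We apply $E_t$ to $u$ entrywise.

Let $\bar t$ denote $t$ rounded down to a multiple of $h^4$. Choose a continuous piecewise linear $\tilde s$, with polynomially many pieces in $1/h$, such that $|\tilde s-s|\le h^4$. Put $\tilde g=f_{Q^{-1}}\circ\tilde s$, and define

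$$\begin{aligned}
\mathcal G_t(u)&=\int_0^te^{\tau-t}\,\tilde g(E_{\bar\tau}u)\,d\tau, &\mathcal Y_t(u)&=e^{-t}Y^k+\mathcal G_t(u),\\
\mathcal F_t(Y^k,u)&=\int_0^te^{\tau-t}f(\mathcal Y_{\bar\tau}(u))\,d\tau, &\mathcal X_t(u)&=e^{-t}X^k+A^{-1}\big(\mathcal F_t(Y^k,u)+(1-e^{-t})B\big).
\end{aligned}\tag{3}$$

Because of the rounding, both integrals are finite sums. Hence $\mathcal F_t$ and $\mathcal G_t$ are row-wise PReLU MLPs of size polynomial in $K$.

Every layer uses $\hat s(x)=x(2\sigma(x/h^4)-1)$, which satisfies

$$0\le|x|-\hat s(x)=\frac{2|x|}{1+e^{|x|/h^4}}\le h^4.$$

**Architecture.** Algorithm 1 improves the guesses three times per step. Appendix B.3 shows that each sweep is exactly one layer of the form (2).

> **Algorithm 1** Trajectory approximation
>
> Initialize $Z^0=Z(0)$ and $u^{(0)}=0$. For $k=0,\dots,J-1$:
>
> 1. For $l=0,1,2$, set $u_j^{(l+1)}=\hat s(\mathcal X_{\tau_j}(u^{(l)}))$ for $j=1,\dots,7$.
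> 2. Set $X^{k+1}=\mathcal X_h(u^{(2)})$ and $Y^{k+1}=\mathcal Y_h(u^{(3)})$.
> 3. Use $u^{(3)}$ as the next $u^{(0)}$.
>
> Return $Z^J$.

## 3 THEORETICAL ANALYSIS

Appendix B contains the proofs of the lemmas and theorems.

### 3.1 Approximation guarantees

**Lemma 2 (Dimension-free regularity).** *For an admissible instance, let*

$$\delta_k=\min_q\max_{t\in[t_k,t_{k+1}]}\|X(t)-q(t)\|,$$

*where $q$ ranges over matrix-valued cubics. Then $\sum_{k<J}\delta_k^2\le Ch^{2\alpha-1}$.*

The exponent is a half-integer because each row has a bounded total amount of nonsmoothness on $[0,T]$, however often it meets a kink. Averaging squared errors over the $J$ steps therefore gains a factor $h$.

**Theorem 1 (Upper bounds).** *Fix any modules as in Section 2.1.*

*(a) For every large $K$, some MFPI-Net of depth $K$ and width $8p$ has error at most $CK^{-\alpha}$. Its parameters do not depend on the instance or on $n$, and its MLPs have size polynomial in $K$.*

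*(b) For every large $N$, some randomized $N$-product algorithm has error at most $CN^{-\alpha-1/2}$.*

The proof of Theorem D.3 in the source paper takes both modules to be affine. In that setting, part (a) raises the order from $1$ to $7/2$. The price is a wider network whose modules $F,G$ are larger than those of (1) and need not be mutually inverse.

### 3.2 Lower bounds and optimal depth

**Theorem 2 (Matching lower bounds).** *Let $p=1$, let $s$ be normalized, and let*

$$f_Q=\mathrm{PReLU}_\lambda,\qquad f_{Q^{-1}}=\mathrm{PReLU}_{1/\lambda},\qquad\lambda>0.$$

*Thus $\alpha=7/2$ if $\lambda=1$, and $\alpha=5/2$ otherwise. For large $N$, every deterministic $N$-product algorithm has error at least $cN^{-\alpha}$, and every randomized one has error at least $cN^{-\alpha-1/2}$.*

*These bounds already hold for the $X$-component, on instances with the following properties:*

- *The singular values of $A$ lie in $[1/\nu,\,16/(9\nu)]$.*
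- *$X(0)=0$, and also $Y(0)=0$ if $\lambda=1$.*
- *The dimension is $O(N\log N)$ if $s=|\cdot|$, and $O(N^{10})$ otherwise.*

For $\nu=1/1.01$, the singular values lie within the interval $[1.01,2]$ used in the source paper's main experiments. The theorem also shows that a fixed smoothing of $|\cdot|$ does not improve the dimension-free order.

**Corollary 1 (Optimal depth).** *For the modules of Theorem 2, every MFPI-Net of depth $K$ and width $d$ has error at least $c(Kd)^{-\alpha}$. At each fixed width $d\ge8$, the least depth that achieves error $\varepsilon$ is $\Theta(\varepsilon^{-1/\alpha})$ as $\varepsilon\to0$.*

This follows by taking $N=Kd$ in Theorem 2 and leaving surplus channels idle in Theorem 1.

Table 1: Optimal rates for the modules of Theorem 2.

| Modules | Source bound | Deterministic error | Randomized error | Depth at fixed $d\ge8$ |
|---|---|---|---|---|
| Identity | $O(K^{-1})$ | $\Theta(N^{-7/2})$ | $\Theta(N^{-4})$ | $\Theta(\varepsilon^{-2/7})$ |
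| Nonlinear PReLU pair | $O(K^{-1})$ | $\Theta(N^{-5/2})$ | $\Theta(N^{-3})$ | $\Theta(\varepsilon^{-2/5})$ |

When $\nu<1$, the iteration $x\leftarrow A^{-1}(|x|+b)$ solves the same AVEs to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ products. In the worst case, following the trajectory is therefore exponentially more expensive than solving the equation. This makes precise the source paper's suggestion that a solver need not track the transient closely.

## 4 HARD INSTANCES

In this section the modules are those of Theorem 2 with $s=|\cdot|$. Then $g=|\cdot|$, and $f(y)=y$ for $y\ge0$. With $x(0)=0$, system (1) is equivalent to

$$x=A^{-1}v,\qquad \dot v=-v+f(y)+b,\qquad \dot y=-y+|x|,\qquad v(0)=0.\tag{4}$$

### 4.1 Construction

Let $M$ be a large power of two, $m=\lceil\log M\rceil$ and $\rho=3\nu/4$. Divide the rows into blocks $0,\dots,m$ of size $26M$, indexed cyclically.

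For $\Gamma\in\mathbb R^{M\times M}$ with $\|\Gamma\|_2\le1/3$, let $W_\Gamma$ be the identity of order $26M$ with $\Gamma$ added in rows $1,\dots,M$ and columns $M+1,\dots,2M$. Given an orthogonal matrix $S$, define

$$(A^{-1}v)^{[2]}=\rho W_\Gamma Sv^{[1]},\qquad (A^{-1}v)^{[l+1]}=\rho v^{[l]}\quad(l\ne1).\tag{5}$$

Since $W_\Gamma^{-1}=W_{-\Gamma}$, we have $\|A^{-1}\|_2\le\nu$ and $\|A\|_2\le16/(9\nu)$. A product with $A^{\pm1}$ or its transpose requires one product with $\Gamma$ or $\Gamma^\top$.

Define

$$\chi_k(t)=1-e^{-t}\sum_{l<k}\frac{t^l}{l!},\qquad \Delta=\frac{T}{104M},\qquad \kappa_j=\frac T4+j\Delta\quad(1\le j\le26M).$$

Set $b^{[m]}=\rho^{-1}\mathbf 1$, and set

$$b^{[0]}_j=-\frac{\chi_3(\kappa_j)}{\chi_1(\kappa_j)}\quad\text{if }\lambda=1,\qquad y_j^{[1]}(0)=-\rho e^{\kappa_j}\chi_4(\kappa_j)\quad\text{if }\lambda\ne1.\tag{6}$$

All other entries of $b$ and $y(0)$ are zero. These data do not depend on $\Gamma$.

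### 4.2 Reduction to absolute row sums

Up to negligible feedback from block $m$, row $j$ of block 1 crosses a kink at time $\kappa_j$. We choose $S$ to combine these rows into pulses that occur at disjoint times. The absolute value then adds the pulses without cancellation.

**Lemma 3 (Encoding).** *For large $M$, there are an orthogonal $S$ and numbers $\gamma_1,\dots,\gamma_{2M}\in[cM^{-\alpha-1/2},C]$, all independent of $\Gamma$, such that the first $M$ entries of $x^{[3]}(T)$ lie within Euclidean distance $M^{-10}$ of*

$$\Big(\gamma_i+\sum_{j=1}^M|\Gamma_{ij}|\,\gamma_{M+j}\Big)_{i\le M}.\tag{7}$$

**Lemma 4 (Hardness of absolute row sums).** *Let $M$ be a large power of two, and let $w\in[1,M^5]^M$ be known. Suppose an algorithm estimates $|\Gamma|w$ from at most $M/2$ products with $\Gamma$ or $\Gamma^\top$. Its worst-case Euclidean error over $\|\Gamma\|_2\le1/3$ is at least $M/12$ if it is deterministic. If it is randomized, this error is at least $c\sqrt M$ in root mean square.*

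## 5 DISCUSSION AND FUTURE WORK

We have determined the optimal dimension-free order of trajectory approximation by MFPI-Net for the classes of affine and PReLU modules. The lower bounds concern $Z(T)$ and do not limit the accuracy of AVE solutions. They need growing dimension, since $n$ products reveal $A$. The upper bounds assert that suitable weights exist and say nothing about training.

Two questions remain. The first is whether MLPs whose size does not grow with $K$ can attain the same orders. The second is whether the $5/2$ lower bound holds from the zero initial state for some exactly inverse pair of modules.

## REFERENCES

Anonymous. MFPI-Net: Learning to solve absolute value equations via MFPI unrolling. Submission to ICLR 2027, 2026.

R. Balan, P. Casazza, and D. Edidin. On signal reconstruction without phase. *Applied and Computational Harmonic Analysis*, 20, 2006.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

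G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, 97, 1991.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

E. Egerváry. On the contractive linear transformations of n-dimensional vector space. *Acta Scientiarum Mathematicarum*, 15, 1954.

A. Griewank, R. Hasenfelder, M. Radons, and T. Streubel. Integrating Lipschitzian dynamical systems using piecewise algorithmic differentiation. arXiv:1701.00745, 2017.

S. Heinrich and B. Milla. The randomized complexity of initial value problems. *Journal of Complexity*, 24, 2008.

B. Kacewicz. Optimal solution of ordinary differential equations. *Journal of Complexity*, 3, 1987.

B. Kacewicz. Almost optimal solution of initial-value problems by randomized and quantum algorithms. *Journal of Complexity*, 22, 2006.

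E. Lelarasmee, A. E. Ruehli, and A. L. Sangiovanni-Vincentelli. The waveform relaxation method for time-domain analysis of large scale integrated circuits. *IEEE Transactions on Computer-Aided Design*, 1, 1982.

O. L. Mangasarian and R. R. Meyer. Absolute value equations. *Linear Algebra and its Applications*, 419, 2006.

A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.

G. Savaré. On the regularity of the positive part of functions. *Nonlinear Analysis*, 27, 1996.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

D. Yu, C. Chen, and D. Han. A modified fixed point iteration method for solving the system of absolute value equations. *Optimization*, 71, 2022.

## A RELATED WORK

### A.1 Numerical integration of nonsmooth systems

For right-hand sides of Hölder regularity $q\ge1$ in fixed dimension, the optimal order from point evaluations is $q$ for deterministic methods and $q+1/2$ for randomized ones (Kacewicz, 1987; 2006; Heinrich & Milla, 2008). In that model the whole vector field is unknown. In ours the nonlinearity is known and the matrix is not. Our Monte Carlo correction is the control-variate idea of these randomized methods.

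The closest algorithm to ours is the generalized trapezoidal rule of Griewank et al. (2017), from which we take the idea of integrating a piecewise model through its kinks. Their third-order result concerns individual trajectories with finitely many kinks. For affine modules, Theorem 1 exceeds that order uniformly in $n$. For PReLU modules, Theorem 2 shows that no deterministic method has third order uniformly in $n$ when cost is counted in products.

Our sweeps are a form of waveform relaxation (Lelarasmee et al., 1982). The composition estimate in Appendix B.2 is essentially due to Savaré (1996); see also Bourdaud & Meyer (1991). The seven nodes come from the count $2\cdot4-1$ in real phase retrieval (Balan et al., 2006).

### A.2 Matrix–vector lower bounds

Adversaries that alter a matrix outside the queried subspace are classical (Nemirovsky, 1992). Conditioning a Gaussian matrix on adaptive products is also standard (Bolthausen, 2014; Simchowitz et al., 2018). Lemma 4 uses both devices. Our pulses are analogues of B-splines, and the cyclic delay in (5) resembles the dilation of Egerváry (1954). We know of no earlier tight matrix–vector bounds for (1).

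## B PROOFS

### B.1 Lemma 1

For $v\in\mathbb R^7$, let $q_v$ be the cubic with $q_v(\tau_j)=v_j$ for $j\le4$. Let $\Lambda$ bound, on $[0,h]$, the moduli of the Lagrange basis polynomials for every choice of four nodes. By scaling, $\Lambda$ is an absolute constant. Define

$$E_t(u)=\min_{\epsilon\in\{\pm1\}^7}\Big\{|q_{\epsilon\odot u}(t)|+\Lambda\sum_{j=1}^7|q_{\epsilon\odot u}(\tau_j)-\epsilon_ju_j|\Big\}.$$

This formula uses boundedly many absolute values, minima and linear maps with bounded coefficients. The size and Lipschitz bounds follow.

Suppose $u_j=|q(\tau_j)|$. For any $\epsilon$, there is a single sign such that $\epsilon_ju_j=\pm q(\tau_j)$ at four or more nodes. Interpolating $q_{\epsilon\odot u}\mp q$ at four of them shows that the second term in braces is at least $|q_{\epsilon\odot u}(t)\mp q(t)|$. The expression in braces is therefore at least $|q(t)|$. The true signs give equality. □

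### B.2 Lemma 2

For a Lipschitz path $v$ on $[0,T]$, put

$$[v]=\sup\|v\|_2+\operatorname{ess\,sup}\|\dot v\|_2+\operatorname{TV}(\dot v),$$

where TV is the essential total variation.

**Composition.** We claim that $[\phi\circ v]\le C(1+[v])$ for $\phi=f$ and $\phi=g$.

Both maps are compositions of affine maps and scalar functions whose derivatives have bounded variation. Each such scalar function is a difference of convex Lipschitz functions. It therefore suffices to treat a scalar $v$ and a convex $L$-Lipschitz $\phi$.

If both are smooth, then $u=\phi\circ v$ satisfies $\ddot u\ge-L|\ddot v|$. Hence $|\ddot u|\le\ddot u+2L|\ddot v|$, and integration gives

$$\operatorname{TV}(\dot u)\le2L\sup|\dot v|+2L\operatorname{TV}(\dot v).$$

In general, extend $v$ affinely using its one-sided end slopes, and mollify $v$ and $\phi$. This does not increase the right side. The left side is lower semicontinuous under uniform convergence of $u$. The other two terms of $[u]$ are bounded directly, which proves the claim.

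**Regularity of each row.** The vector field in (1) is $C$-Lipschitz in $\|\cdot\|$ and has norm at most $C$ at zero. Hence $\|Z\|$, $\|\dot Z\|$ and, almost everywhere, $\|\ddot Z\|$ are at most $C$. For row $i$, set

$$R_i=1+|b_i|+\|Y_i(0)\|_2+\|X_i(0)\|_2+\|\dot X_i(0)\|_2+\int_0^T\|\ddot X_i\|_2\,dt.$$

Then $[X_i]\le CR_i$, and Cauchy–Schwarz gives $\sum_iR_i^2\le Cn$.

Write $X=e^{-t}X(0)+A^{-1}V$, where $\dot V=-V+f(Y)+B$ and $V(0)=0$. Any solution of $\dot v=-v+u$ satisfies $[v]+[\dot v]\le C(\|v(0)\|_2+[u])$. Alternating this fact with the composition estimate bounds, in turn,

$$[g(X_i)],\qquad [Y_i]+[\dot Y_i],\qquad [f(Y_i)],\qquad [\dot V_i]$$

by $CR_i$. If $f$ is affine, then $\ddot V_i+\dot V_i$ is a fixed linear function of $\dot Y_i$, so also $[\ddot V_i]\le CR_i$. In both cases,

$$\operatorname{TV}(V_i^{(r)})\le CR_i.$$

**Summation.** Let $v_{ik}$ be the variation of $V_i^{(r)}$ on $(t_k,t_{k+1})$. By Taylor's formula, $V_i$ is within $h^rv_{ik}$ of a polynomial of degree $r\le3$ on this interval. Also, $e^{-t}X(0)$ is within $h^4$ of a cubic in $\|\cdot\|$. Therefore

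$$\delta_k\le h^4+\nu h^r\Big(\frac1n\sum_iv_{ik}^2\Big)^{1/2}.$$

Since $\sum_kv_{ik}^2\le(\sum_kv_{ik})^2\le CR_i^2$, we obtain $\sum_k\delta_k^2\le C(h^7+h^{2r})\le Ch^{2\alpha-1}$. □

### B.3 Theorem 1

**Exact network realization.** Set the outer PReLU slopes to one, and divide the $8p$ channels into blocks $0,\dots,7$. The $Y$-state holds $(Y^k,u_1,\dots,u_7)$, and block 0 of the $X$-state holds $X^k$. With $\omega=1-e^{-h}$ and $1\le j\le7$, define the blocks of the two MLPs by

$$F_0=\mathcal F_h/\omega,\qquad F_j=\mathcal F_{\tau_j}+e^{-\tau_j}F_0,$$

$$G_0(v_0,\dots,v_7)=\mathcal G_h(v_1,\dots,v_7)/\omega,\qquad G_j(v_0,\dots,v_7)=v_j.$$

Let $U_2=\operatorname{diag}(\zeta,1,\dots,1)\otimes I_p$. Obtain $U_1$ from $U_2$ by placing $-e^{-\tau_j}I_p$ in block $(0,j)$ for each $j\ge1$. Take $\zeta=0$ in the first two layers of each step and $\zeta=\omega$ in the third.

By (2), block $j\ge1$ of $\widehat X$ is

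$$A^{-1}(F_j+B)-e^{-\tau_j}\big(A^{-1}(F_0+B)-X^k\big)=\mathcal X_{\tau_j}(u).$$

Block $j$ of $\widehat Y$ is then $u_j^+=\hat s(\mathcal X_{\tau_j}(u))$. Both blocks numbered 0 are unchanged when $\zeta=0$. When $\zeta=\omega$, they become $\mathcal X_h(u)$ and $\mathcal Y_h(u^+)$. This is Algorithm 1. In the remaining $K-3J$ layers, take $U_1=U_2=0$.

**Error of one sweep.** Put

$$e_k=\|Z^k-Z(t_k)\|,\qquad w(u)=\max_j\big\|u_j-|X(t_k+\tau_j)|\big\|.$$

Apply Lemma 1 to each entry of the cubic that defines $\delta_k$. For $t\in[0,h]$, this gives

$$\big\|E_tu-|X(t_k+t)|\big\|\le C(w(u)+\delta_k).$$

Since $g(X)=g(|X|)$ and $\|\dot Z\|\le C$,

$$\|\tilde g(E_{\bar t}u)-g(X(t_k+t))\|\le C(w(u)+\delta_k+h^4).\tag{B.1}$$

Subtracting the variation-of-constants formulas for (1) from (3) yields, in turn,

$$\|\mathcal Y_t(u)-Y(t_k+t)\|\le\|Y^k-Y(t_k)\|+Ch(w(u)+\delta_k+h^4),\tag{B.2}$$

$$\|\mathcal X_t(u)-X(t_k+t)\|\le\|X^k-X(t_k)\|+Ch(e_k+h^4)+Ch^2(w(u)+\delta_k).\tag{B.3}$$

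Thus $w(u^+)\le C(e_k+h^4+h^2\delta_k)+Ch^2w(u)$. Writing $w_k=w(u^{(0)})$ at step $k$, we get

$$w(u^{(2)}),\ w(u^{(3)})\le C(e_k+h^4+h^2\delta_k+h^4w_k).\tag{B.4}$$

**Proof of (a).** Estimates (B.2)–(B.4) and $\|\dot X\|\le C$ imply

$$e_{k+1}\le(1+Ch)e_k+Ch(\delta_k+h^4+h^4w_k),\qquad w_{k+1}\le w(u^{(3)})+Ch.$$

Hence $\tilde e_k=e_k+h^4w_k$ satisfies

$$\tilde e_0\le Ch^4,\qquad \tilde e_{k+1}\le(1+Ch)\tilde e_k+Ch(\delta_k+h^4).$$

Gronwall's inequality, Cauchy–Schwarz and Lemma 2 give

$$e_J\le Ch^4+ChJ^{1/2}\Big(\sum_k\delta_k^2\Big)^{1/2}\le Ch^\alpha.$$

**Proof of (b).** Modify Algorithm 1 in two ways. First, start every step from $u^{(0)}=0$, so that $w_k\le C$. Second, draw a fresh uniform $\xi\in[0,h]$ and add to $Y^{k+1}$ the correction

$$\Theta_k=he^{\xi-h}\big[g(\mathcal X_\xi(u^{(3)}))-\tilde g(E_{\bar\xi}u^{(3)})\big].$$

A step costs at most $25p$ products, so we take $J=\lfloor N/(25p)\rfloor$.

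By (B.1), (B.3) and (B.4), $\|\Theta_k\|\le Ch(e_k+\delta_k+h^4)$. Let $\mathbb E_k$ denote expectation conditional on the earlier steps. Then

$$\mathbb E_kY^{k+1}=e^{-h}Y^k+\int_0^he^{\tau-h}g(\mathcal X_\tau(u^{(3)}))\,d\tau.$$

Using (B.3) and (B.4) again, we obtain

$$Y^{k+1}-Y(t_{k+1})=e^{-h}(Y^k-Y(t_k))+D_k+(\Theta_k-\mathbb E_k\Theta_k),$$

where $\|D_k\|\le Ch(e_k+h^2\delta_k+h^4)$. The same estimates show that the $X$-error grows by at most $Ch(e_k+h\delta_k+h^4)$ per step.

The centered corrections are martingale differences, so they are orthogonal in mean square. Therefore $\varepsilon_k=(\mathbb Ee_k^2)^{1/2}$ satisfies

$$\begin{aligned}
\varepsilon_k&\le Ch\sum_{j<k}(\varepsilon_j+h\delta_j+h^4)+Ch\Big(\sum_{j<k}(\varepsilon_j+\delta_j+h^4)^2\Big)^{1/2}\\
&\le Ch\sum_{j<k}\varepsilon_j+Ch\Big(\sum_{j<J}\delta_j^2\Big)^{1/2}+Ch^4.
\end{aligned}$$

Since $\alpha+1/2\le4$, Lemma 2 and Gronwall's inequality give $\varepsilon_J\le Ch^{\alpha+1/2}$. □

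### B.4 Lemma 3

We first study the *open chain*, obtained from (4) by deleting $f(y^{[m]})$ from the equation for $v^{[m]}$. Its blocks can be solved in order. Since $\dot\chi_k+\chi_k=\chi_{k-1}$ and $\chi_0=1$,

$$x_j^{[0]}=\chi_1,\qquad y_j^{[0]}=\chi_2,\qquad x_j^{[1]}=\rho(\chi_3+b_j^{[0]}\chi_1).$$

**One kink per row.** Suppose $\lambda=1$, and put $\psi=\chi_3/\chi_1$. For $t>0$,

$$\dot\psi=\frac{e^{-t}(t^2\chi_1/2-\chi_3)}{\chi_1^2}>0,$$

because $\chi_3(t)=\int_0^t\tfrac12\tau^2e^{-\tau}d\tau$. So $x_j^{[1]}=\rho\chi_1(\psi-\psi(\kappa_j))$ changes sign only at $\kappa_j$. Since $(\partial_t+1)^2v_j^{[1]}=|x_j^{[1]}|$, the third derivative of $v_j^{[1]}$ jumps there by $2\rho\chi_1(\kappa_j)\dot\psi(\kappa_j)$.

Suppose $\lambda\ne1$. Then $x_j^{[1]}=\rho\chi_3\ge0$ and

$$y_j^{[1]}=\rho e^{-t}\big(e^t\chi_4(t)-e^{\kappa_j}\chi_4(\kappa_j)\big).$$

This changes sign only at $\kappa_j$, because $(e^t\chi_4)'=e^t\chi_3>0$ for $t>0$. The second derivative of $v_j^{[1]}$ jumps there by $(1-\lambda)\rho\chi_3(\kappa_j)$.

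All knots $\kappa_j$ lie in $[T/4,T/2]$. So in both cases the $r$-th derivative of $v_j^{[1]}$ has a jump of modulus at least $c$ at $\kappa_j$. On each side of $\kappa_j$, the function $v_j^{[1]}$ agrees with an element of the six-dimensional space

$$\operatorname{span}\{1,e^{-t},te^{-t},t^2e^{-t},t^3e^{-t},t^4e^{-t}\},$$

with coefficients bounded by $C$.

**Disjoint pulses.** Split the indices into $2M$ consecutive groups of 13. In group $i$, choose a unit vector of coefficients $S_{ij}$ whose combination annihilates both the left pieces and the right pieces. This imposes 12 linear conditions, so such a vector exists. Extended by zeros, these vectors are orthonormal. Take them as the first $2M$ rows of an orthogonal matrix $S$.

The function $\beta_i=\sum_jS_{ij}v_j^{[1]}$ vanishes outside the interval between the first and last knots of group $i$. Thus $\beta_1,\dots,\beta_{2M}$ have disjoint supports in $[T/4,T/2]$, and $|\beta_i|\le C$.

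Some coefficient satisfies $|S_{ij}|\ge13^{-1/2}$, so $\beta_i^{(r)}$ has a jump of modulus at least $c$ at that knot $\kappa_j$. Away from knots, $|\beta_i^{(r+1)}|\le C$. For large $M$, it follows that $\beta_i^{(r)}$ has constant sign and modulus at least $c$ on one of the two open intervals of length $\Delta$ adjacent to $\kappa_j$.

Multiply by a fixed smooth nonnegative bump, rescaled to be supported inside that interval, and integrate by parts $r$ times. This gives $c\Delta\le C\Delta^{-r}\int|\beta_i|$. Consequently,

$$\gamma_i:=\rho^2\int_0^T(T-t)e^{t-T}|\beta_i(t)|\,dt\in[cM^{-r-1},C],$$

and $r+1=\alpha+1/2$.

**Readout.** For $i\le M$, Eq. (5) gives $x_i^{[2]}=\rho(\beta_i+\sum_j\Gamma_{ij}\beta_{M+j})$. Since the supports are disjoint,

$$|x_i^{[2]}|=\rho\Big(|\beta_i|+\sum_j|\Gamma_{ij}||\beta_{M+j}|\Big).$$

For $2\le l<m$, we have $b^{[l]}=y^{[l]}(0)=0$ and $y^{[l]}\ge0$. Hence

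$$x^{[l+1]}(t)=\rho\int_0^t(t-\tau)e^{\tau-t}|x^{[l]}(\tau)|\,d\tau.\tag{B.5}$$

Taking $l=2$ shows that the open chain produces (7) exactly.

**Closing the chain.** We have $\|x^{[2]}(t)\|_2\le C\sqrt M$. Iterating (B.5) gives

$$\sup_{t\le T}\|y^{[m]}(t)\|_2\le C\sqrt M\,\frac{(\rho T^2)^{m-2}}{(2m-4)!}.$$

Since $m=\lceil\log M\rceil$, this decays faster than every power of $M$.

The open chain satisfies (1) except for a defect of norm $\rho\|y^{[m]}\|_2$ in block 0. The Lipschitz constant of (1) is independent of $M$ and $\Gamma$. By Gronwall's inequality, the true $x(T)$ is within $M^{-10}$ of the open-chain value for large $M$. □

### B.5 Lemma 4

For a given run, let $P$ be the orthogonal projector onto the complement of the vectors multiplied by $\Gamma^\top$. Define $P'$ likewise for the vectors multiplied by $\Gamma$. Their coranks sum to at most $M/2$.

**Deterministic algorithms.** Run the algorithm on $\Gamma=0$. Let $H$ be a normalized Hadamard matrix, so that $H$ is orthogonal with entries $\pm M^{-1/2}$. The matrix $\Gamma=PHP'/3$ has norm at most $1/3$ and returns the same answers. However,

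$$\big\||\Gamma|w\big\|_2\ge\frac1{\sqrt M}\sum_{i,j}|\Gamma_{ij}|\ge\operatorname{tr}(H^\top\Gamma)=\frac13\operatorname{tr}(H^\top PH\,P')\ge\frac M6.$$

The last step uses $\operatorname{tr}(\Pi\Pi')\ge\operatorname{tr}\Pi+\operatorname{tr}\Pi'-M$ for orthogonal projectors. The error is therefore at least $M/12$ on one of the two matrices.

**Randomized algorithms.** Every target with $\|\Gamma\|_2\le1/3$ lies in the ball of radius $M^6$, so we may project the output onto this ball. Extend the algorithm to all other matrices, keeping the query and output bounds. Let $\Gamma=\Xi/(9\sqrt M)$, where $\Xi$ has independent standard Gaussian entries, and condition on the algorithm's random choices.

Each answer is a linear measurement of $\Xi$ determined by the earlier answers. By successive Gaussian conditioning, the law of $\Xi$ given all answers is that of $\mu+P\Xi'P'$. Here $\mu=\Xi-P\Xi P'$ is known, and $\Xi'$ is a fresh standard Gaussian matrix.

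The conditional variances are $\eta_{ij}^2=P_{ii}P'_{jj}\le1$. They satisfy

$$\sum_{i,j}\eta_{ij}^2=\operatorname{tr}P\operatorname{tr}P'\ge\frac{M^2}2,\qquad \mathbb E\sum_{i,j}\mu_{ij}^2=M^2-\mathbb E\sum_{i,j}\eta_{ij}^2\le\frac{M^2}2.\tag{B.6}$$

Conditionally, row $i$ can be represented as $\mu_i+\sqrt{P_{ii}}\,z^\top P'$ with $z\sim\mathcal N(0,I_M)$. For a standard scalar Gaussian $\zeta$, two integrations by parts give

$$\begin{aligned}
\operatorname{Cov}(|\Xi_{ij}|,\|z\|_2^2)&=\mathbb E_\zeta\big[|\mu_{ij}+\eta_{ij}\zeta|(\zeta^2-1)\big]\\
&=\sqrt{2/\pi}\;\eta_{ij}\,e^{-\mu_{ij}^2/(2\eta_{ij}^2)}\ \ge\ \sqrt{2/\pi}\,\big(\eta_{ij}^2-\mu_{ij}^2/2\big).
\end{aligned}$$

If $\eta_{ij}=0$, the covariance is zero and the final bound still holds.

These covariances are nonnegative, $w_j\ge1$, and $\operatorname{Var}\|z\|_2^2=2M$. By Cauchy–Schwarz, the conditional standard deviation $d_i$ of $(|\Xi|w)_i$ satisfies

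$$d_i\ge\frac1{\sqrt{\pi M}}\sum_j\big(\eta_{ij}^2-\mu_{ij}^2/2\big).$$

By (B.6), $\mathbb E\sum_id_i\ge M^{3/2}/(4\sqrt\pi)$, and so $\mathbb E\sum_id_i^2\ge M^2/(16\pi)$. The conditional mean minimizes mean squared error. Every estimate of $|\Gamma|w$ therefore has mean squared error at least $M/(1296\pi)$.

Finally, $\Pr(\|\Xi\|_2>2\sqrt M+t)\le e^{-t^2/2}$ for $t>0$ (Davidson & Szarek, 2001, Theorem II.13). The event $\|\Gamma\|_2>1/3$ thus has probability at most $e^{-M/2}$. By Cauchy–Schwarz, it contributes at most $M^{O(1)}e^{-M/4}$ to the mean squared error. Averaging over the algorithm's random choices shows that some $\Gamma$ with $\|\Gamma\|_2\le1/3$ has mean squared error at least $cM$. □

### B.6 Theorem 2

**The exact absolute value.** Choose a power of two $M\in[2N,4N)$ and use the instances of Section 4. An $N$-product algorithm for these instances can be simulated with $N$ products with $\Gamma$ or $\Gamma^\top$.

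Apply Lemma 4 with $w_j=\gamma_{M+j}/\min_l\gamma_{M+l}$. By Lemma 3, these weights lie in $[1,M^5]$ for large $M$. Together the two lemmas show that the Euclidean error in $x(T)$ is at least

$$cM^{1/2-\alpha}\ \text{ (deterministic)},\qquad cM^{-\alpha}\ \text{ (randomized)}.\tag{B.7}$$

It remains to normalize the data, which satisfy $\|b\|_2,\|y(0)\|_2\le C_0\sqrt M$. Take any $n\ge26M(m+1)$. Pad $A$ with a diagonal block $\rho^{-1}I$, pad the data with zeros, and multiply the data by $\sqrt{n/M}/C_0$. The resulting instances are admissible and have the stated singular values and initial states.

System (4) is positively homogeneous, so the trajectory is multiplied by the same factor. In the norm $\|\cdot\|$, the bounds (B.7) are therefore divided by $C_0\sqrt M$. This gives $cM^{-\alpha}$ and $cM^{-\alpha-1/2}$, already for $n=26M(m+1)=O(N\log N)$.

**Normalized surrogates.** Now $\sup_x\big|g(x)-|x|\big|\le C$, and $f(0)=g(0)=0$. Use the same instances with $n=M^{10}$. The padded rows stay at zero, so replacing $|\cdot|$ by $g$ affects only $26M(m+1)$ rows. By Gronwall's inequality, it moves $X(T)$ by at most

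$$C\sqrt{Mm/n}=o(M^{-4})$$

in $\|\cdot\|$, uniformly in $\Gamma$. Since $\alpha+1/2\le4$, both lower bounds persist. □
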